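\documentclass[letterpaper,12pt,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Lx}{\mathbb{L}_{\textup{x}}}
\newcommand{\Lxu}{\mathbb{L}_{\textup{xu}}}
\newcommand{\St}{\mathrm{S}}
\newcommand{\QQ}{\mathrm{Q}}
\newcommand{\DD}{\mathrm{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bw}{\bar{w}}

\title{\Large A Short Proof of the Sufficient Richness Conditions\\
for Stable Linear Time-Invariant Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

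\begin{document}
\maketitle

\begin{abstract}
Persistent excitation (PE) of a regressor is the standard hypothesis behind
exponential parameter convergence. Borghesi et al.\ gave necessary conditions
and sufficient conditions on the input of an asymptotically stable, reachable,
multi-input linear time-invariant system for its state, or its state-input
pair, to be PE. The inputs are bounded and, in continuous time, smooth with
every derivative bounded. We prove their four theorems, under the same
hypotheses, by one short argument, which combines the classical input-output
equation with a passage to limits of time translates. The argument also shows
that the sufficient condition describes exactly the inputs that work for all
such systems of given dimensions. We close with explicit examples of tightness
in both time domains.
\end{abstract}

\begin{IEEEkeywords}
Persistent excitation, sufficient richness, linear systems, limiting equations.
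\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{ince} the 1970s, convergence proofs in adaptive control have
relied on persistent excitation (PE): on every window of a fixed length, the
regressor must carry a fixed amount of energy in each direction
\cite{morgan,anderson,narendra,sastry}. The regressor is usually the output of
a dynamical system, so one needs to know which inputs make it PE. These inputs
are called sufficiently rich (SR). Data-driven control asks the same question
for a rank condition on a single finite window, due to Willems et
al.~\cite{willems} and abbreviated here as WPE.

Borghesi, Baroncini, Carnevale, Bosso, and Notarstefano \cite{borghesi} studied
the PE question for asymptotically stable, reachable linear time-invariant
(LTI) systems with $n$ states and $m$ inputs. They consider bounded inputs,
which in continuous time are smooth with every derivative bounded, and stack
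$n$ consecutive shifts or derivatives of the input. Their main result has two
halves. If the stack is PE, so is the state. If the state is PE, so is some
$n$-dimensional linear image of the stack. For the state-input pair, the stack
has $n+1$ blocks and the image has dimension $n+m$. Our purpose is to give a
short proof of this result. We first review the work closest to it.

\subsubsection{PE}
The discrete-time sufficient condition goes back to \cite{moore,bai,green}.
Green and Moore \cite{green} eliminate the state with the Cayley--Hamilton
theorem and relate the rank of the resulting coefficient matrix to
reachability. The algebra used below is theirs. In continuous time, Boyd and
Sastry \cite{boyd} give spectral conditions for stationary inputs. Shimkin and
Feuer \cite{shimkin} give necessary and sufficient conditions on a filtered
input for single-input systems, and Mareels and Gevers \cite{mareels} give
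sufficient conditions for multivariable and time-varying systems. It is also
classical that stable minimum-phase scalar filters preserve PE of bounded
signals with bounded derivative \cite{boyd}, \cite[Lemma~2.6.7]{sastry}. Our
Lemma~\ref{lem:filter} is a version of that principle. For the multi-input
necessary conditions, we know of no earlier proof other than the one in
\cite{borghesi}.

The use of limits of time translates comes from the theory of limiting
equations of Sell \cite{sell} and Artstein \cite{artstein}. Related ideas have
been applied to PE by Lee \cite{lee} and, for solutions of autonomous systems,
by Padoan, Scarciotti, and Astolfi \cite{padoan}.

\subsubsection{WPE}
Berberich et al.~\cite{berberich} derive a short quantitative proof of
discrete-time sufficiency from the equation of \cite{green}. They also show
that a converse claimed in \cite{green} is false on a finite window.
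Continuous-time sufficiency on a finite window is treated in \cite{rapisarda}
and, by the same elimination of the state, in
\cite[Lemma~3.5]{ulusarslan}. Necessity for one input is studied in
\cite{markovsky}. Shakouri, van Waarde, and Camlibel \cite{shakouri} prove that,
in discrete time, the condition of Willems et al.\ characterizes the finite
input sequences that work for all controllable systems.

\subsubsection*{Contribution}
\textbf{(i)} We prove Theorems~1--4 of \cite{borghesi} at full strength with
one argument. A failure of PE means that some projection of a signal is small
on long windows. We first pass to a limit in which that projection is zero on
the whole two-sided time axis. Everything that follows concerns exact
equations, and the only fact needed about the dynamics is that a stable
homogeneous equation has no nonzero solution bounded on that axis.

The treatment in \cite{borghesi} uses four auxiliary lemmas and four separate
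proofs, with truncated convolutions, Taylor expansions of sampled signals,
dimension counts, and a feedback representation of the input. We need none of
these, nor the energy estimates through which PE is usually carried across a
filter. We assume no result on PE, and our main analytic tool is the
Arzel\`a--Ascoli theorem. The gain lies in the two necessity theorems and in
continuous-time sufficiency. Discrete-time sufficiency comes at no extra cost,
but it already has the short proof of \cite{green,berberich}. That proof also
gives explicit constants, which ours does not.

\textbf{(ii)} For the same systems and signals, we determine the inputs that
are SR for every system of given dimensions. For $m>1$, this set is only bounded
from inside and outside in \cite{borghesi}. The answer is the uniform-in-time
counterpart of the result of \cite{shakouri}, and holds in both time domains.

Section~\ref{sec:setup} fixes the setting, Section~\ref{sec:main} states the
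results, and Section~\ref{sec:examples} examines their tightness. The Appendix
proves the statements of Section~\ref{sec:main}.

\subsubsection*{Notation}
The time set $\TT$ is $\N=\{0,1,\dots\}$ in discrete time (DT) and $[0,\infty)$
in continuous time (CT). The \emph{two-sided axis} is $\Z$ or $\R$,
respectively. In DT, all times are integers and $\int_a^b f(\tau)\dd\tau$ means
$\sum_{\tau=a}^b f(\tau)$. We write $(x,u)$ for a stacked column, $\mathbf 1$
for a column of ones, and $\adj$ for the adjugate. A real square matrix, or a
real monic polynomial, is \emph{stable} if it is Schur in DT and Hurwitz in CT.

\section{Preliminaries and Problem Setup}\label{sec:setup}

\subsection{Preliminaries}

We work in the signal spaces of \cite{borghesi}.

\begin{definition}[Signals]
A signal is a function $w:\TT\to\R^d$ that belongs to $\ell_\infty(\R^d)$ in DT
and to $\mathcal C_b^\infty(\R^d)$ in CT. That is, $w$ is bounded and, in CT,
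it is smooth and each of its derivatives is bounded.
\end{definition}

\begin{definition}[Shifts and derivatives]
Let $(\sigma w)(t)\coloneqq w(t+1)$ in DT and $\sigma w\coloneqq\dot w$ in CT.
For $k\ge1$, let
\[
\St^k(w)\coloneqq(w,\sigma w,\dots,\sigma^{k-1}w).
\]
The stacks used in \cite{borghesi} are
\[
\QQ^k(w)(t)\coloneqq(w(t-k+1),\dots,w(t))\ \text{ in DT},\qquad
\DD^k(w)\coloneqq(\sigma^{k-1}w,\dots,w)\ \text{ in CT},
\]
where samples at negative times are set to zero.
\end{definition}

\subsection{Persistency of Excitation and Sufficient Richness}

\begin{definition}[PE and partial PE]\label{def:pe}
A signal $w:\TT\to\R^d$ is PE, written $w\in\Omega_d$, if for some $T,\alpha>0$
\begin{equation}\label{eq:pe}
\int_t^{t+T}w(\tau)w(\tau)^\top\dd\tau\ge\alpha I\qquad\text{for all }t\in\TT.
\end{equation}
It is partially PE (PPE) of degree $d'$, written $w\in\Omega_{d,d'}$, if
$Pw\in\Omega_{d'}$ for some $P\in\R^{d'\times d}$ of full row rank.
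\end{definition}

\begin{definition}[Sufficient richness]
An input signal is SR for a system and an initial state if the output it
produces is PE.
\end{definition}

\begin{remark}\label{rem:basic}
Two facts follow directly from \eqref{eq:pe}.
\begin{itemize}
\item[i)] If $w$ is PE and $P$ has full row rank, then $Pw$ is PE, since its
integrals are bounded below by $\alpha PP^\top>0$.
\item[ii)] For PE and PPE, the stack $\St^k(w)$ is interchangeable with
$\QQ^k(w)$ in DT and with $\DD^k(w)$ in CT. In CT, only the order of the blocks
differs. In DT, $\St^k(w)$ is $\QQ^k(w)$ with its first $k-1$ samples deleted,
and it suffices to lengthen $T$ by $k-1$.
\end{itemize}
\end{remark}

\subsection{Problem Statement}

Fix $n,m\ge1$ and either time domain. Consider
\begin{equation}\label{eq:sys}
\sigma x=Ax+Bu,\qquad y=Cx+Du,
\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^m$, and $y(t)\in\R^p$. The classes $\Lx$ and
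$\Lxu$ consist of the systems with $A$ stable, $(A,B)$ reachable, and the
outputs below. To each class we attach a stack depth $r$:
\begin{equation}\label{eq:classes}
\begin{aligned}
\Lx&: & y&=x, & p&=n, & r&=n,\\
\Lxu&: & y&=(x,u), & p&=n+m, & r&=n+1.
\end{aligned}
\end{equation}
In both classes, $[\,C\ \ D\,]$ has full row rank. If $u$ is a signal, then so
are $x$ and $y$, for any $x(0)$. Indeed, stability bounds $x$, and
$\sigma^{j+1}x=A\sigma^jx+B\sigma^ju$ bounds the derivatives by induction. The
problem is to relate PE of $y$ to the excitation of $\St^r(u)$.

\section{Main Results}\label{sec:main}

\subsection{A Common Framework}

The three lemmas of this subsection hold in both time domains. The first
replaces \eqref{eq:pe} by a condition that involves no constants.

\begin{definition}[Limits of a signal]
A function $\bw$ on the two-sided axis is a limit of the signal $w$ if, along
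some sequence $t_k\to\infty$ in $\TT$, the translates $w(t_k+\cdot)$ converge
to $\bw$ uniformly on bounded sets.
\end{definition}

On any bounded set, these translates are defined for all large $k$.

\begin{lemma}\label{lem:limit}
Let $w$ be a signal.
\begin{itemize}
\item[i)] Every sequence $t_k\to\infty$ in $\TT$ has a subsequence along which
$w$ has a limit $\bw$ and, for each $j\ge0$, $\sigma^jw$ has the limit
$\sigma^j\bw$. Each $\sigma^j\bw$ is bounded.
\item[ii)] The signal $w$ fails to be PE if and only if $z^\top\bw\equiv0$ for
some limit $\bw$ of $w$ and some vector $z\ne0$.
\end{itemize}
\end{lemma}

See Appendix~\ref{app:limit} for the proof. A stable scalar operator cannot
annihilate $z^\top\bw$ unless this function is already zero. This gives the
second lemma, proved in Appendix~\ref{app:filter}.

\begin{lemma}\label{lem:filter}
Let $w$ be a signal and $a$ a stable polynomial of positive degree. Then $w$ is
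PE if and only if $a(\sigma)w$ is PE.
\end{lemma}

We apply it to $a(s)\coloneqq\det(sI-A)$. Let $G(s)\coloneqq C(sI-A)^{-1}B+D$.
In both classes \eqref{eq:classes}, $a(s)G(s)$ is a polynomial matrix of degree
less than $r$. Collect its coefficients in $M\in\R^{p\times rm}$:
\begin{equation}\label{eq:M}
a(s)G(s)=C\adj(sI-A)B+a(s)D=\sum_{j=0}^{r-1}M_js^j,\qquad
M\coloneqq[\,M_0\ \cdots\ M_{r-1}\,].
\end{equation}

\begin{lemma}\label{lem:exact}
For a system in $\Lx$ or $\Lxu$, the matrix $M$ has full row rank. Moreover,
for every input signal $u$ and every initial state,
\begin{equation}\label{eq:exact}
y\in\Omega_p\iff M\St^r(u)\in\Omega_p.
\end{equation}
\end{lemma}

The proof, in Appendix~\ref{app:exact}, rests on the input-output equation
$a(\sigma)y=M\St^r(u)$. The forward implication in \eqref{eq:exact} is the one
whose finite-window analogue fails \cite[Appendix]{berberich}. On a finite
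window a transient can supply rank, whereas a decaying transient leaves no trace
in a limit.

\subsection{Discrete-Time Framework}

Theorems~\ref{thm:necdt}--\ref{thm:sufct} are those of \cite{borghesi}, with
the same numbering.

\begin{theorem}[Necessary condition, DT]\label{thm:necdt}
Let $A$ be Schur, $(A,B)$ reachable, $u\in\ell_\infty(\R^m)$, and
$x(0)\in\R^n$. Then
\begin{itemize}
\item[i)] $x\in\Omega_n\implies\QQ^n(u)\in\Omega_{nm,n}$;
\item[ii)] $(x,u)\in\Omega_{n+m}\implies\QQ^{n+1}(u)\in\Omega_{(n+1)m,n+m}$.
\end{itemize}
\end{theorem}

\begin{theorem}[Sufficient condition, DT]\label{thm:sufdt}
Under the hypotheses of Theorem~\ref{thm:necdt},
\begin{itemize}
\item[i)] $\QQ^n(u)\in\Omega_{nm}\implies x\in\Omega_n$;
\item[ii)] $\QQ^{n+1}(u)\in\Omega_{(n+1)m}\implies(x,u)\in\Omega_{n+m}$.
\end{itemize}
\end{theorem}

\subsection{Continuous-Time Framework}

\begin{theorem}[Necessary condition, CT]\label{thm:necct}
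Let $A$ be Hurwitz, $(A,B)$ reachable, $u\in\mathcal C_b^\infty(\R^m)$, and
$x(0)\in\R^n$. Then
\begin{itemize}
\item[i)] $x\in\Omega_n\implies\DD^n(u)\in\Omega_{nm,n}$;
\item[ii)] $(x,u)\in\Omega_{n+m}\implies\DD^{n+1}(u)\in\Omega_{(n+1)m,n+m}$.
\end{itemize}
\end{theorem}

\begin{theorem}[Sufficient condition, CT]\label{thm:sufct}
Under the hypotheses of Theorem~\ref{thm:necct},
\begin{itemize}
\item[i)] $\DD^n(u)\in\Omega_{nm}\implies x\in\Omega_n$;
\item[ii)] $\DD^{n+1}(u)\in\Omega_{(n+1)m}\implies(x,u)\in\Omega_{n+m}$.
\end{itemize}
\end{theorem}

Appendix~\ref{app:theorems} obtains all four theorems by reading
\eqref{eq:exact} in its two directions. In particular, the linear map in the
necessary conditions can always be taken to be $M$, which depends on neither
the input nor the initial state.

\subsection{The Sets of SR Signals}

Lemma~\ref{lem:exact} describes the SR inputs of one system. If $m=1$, then $M$
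is square and invertible, so all systems in a class have the same SR inputs, in
agreement with \cite{narendra,borghesi}. If $m>1$, the SR inputs depend on the
system through the row space of $M$. That row space can be made to contain any
prescribed row, which leads to the following result.

\begin{corollary}\label{cor:sets}
Let $\LL$ be $\Lx$ or $\Lxu$, in either time domain and with any $n,m\ge1$. The
set $\Psi(\LL)$ of input signals that are SR for every system in $\LL$ and
every initial state is
\[
\Psi(\LL)=\{u:\St^r(u)\in\Omega_{rm}\}.
\]
For an input signal outside this set, there is a system in $\LL$ whose output
fails to be PE from every initial state.
\end{corollary}

Appendix~\ref{app:sets} constructs such a system. The device of placing its
poles away from the zeros of an annihilating polynomial appears in
\cite[Lemma~5]{shakouri}, whose construction is credited there to
\cite{camlibel}.

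\section{Counterexamples}\label{sec:examples}

Tightness is illustrated in \cite{borghesi} by DT simulations with $n=7$ and
$m=3$. Here we give exact examples for both classes and both time domains. They
play no role in the proofs of Section~\ref{sec:main}.

For each $\ell\ge1$, there is a scalar signal $v_\ell$ such that
\begin{itemize}
\item[(a)] $\St^\ell(v_\ell)$ is PE;
\item[(b)] each $\sigma^kv_\ell$, $k\ge0$, is a linear combination of the
entries of $\St^\ell(v_\ell)$.
\end{itemize}
In DT, let $v_\ell$ be $1$ at the multiples of $\ell$ and $0$ elsewhere. Then
$\St^\ell(v_\ell)$ cycles through the standard basis and
$\sigma^\ell v_\ell=v_\ell$. In CT, let
$v_\ell(t)=\sum_{j=1}^\ell e^{\ii\omega_jt}$ with $\omega_j=2j-\ell-1$. This is
real because the frequencies are symmetric about zero. For every nonzero real
polynomial $c$ of degree less than $\ell$,
\[
\int_t^{t+2\pi}\big(c(\sigma)v_\ell\big)^2\dd\tau
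=2\pi\sum_{j=1}^\ell|c(\ii\omega_j)|^2>0 .
\]
The right side does not depend on $t$, so (a) holds. The real monic polynomial
$\prod_j(s-\ii\omega_j)$ annihilates $v_\ell$, so (b) holds.

\subsection{Sufficient condition}

Suppose $rm\ge2$. Take $v=v_{rm-1}$ and
$u=(v,\sigma^rv,\dots,\sigma^{(m-1)r}v)$. The entries of $\St^r(u)$ are
$v,\sigma v,\dots,\sigma^{rm-1}v$ in some order. By (a) and (b), $\St^r(u)$ is
PPE of degree $rm-1$ but is not PE. If $r\ge2$, the stack $\St^{r-1}(u)$ omits
$\sigma^{rm-1}v$ and is therefore PE. By Corollary~\ref{cor:sets}, this input
fails for some system of the class. Thus neither the depth of the stack nor its
degree of excitation can be lowered in Theorems~\ref{thm:sufdt}
and~\ref{thm:sufct}.

\subsection{Necessary condition}

Take a reachable single-input pair $(A,b)$ with $A$ stable, and set
$B=[\,b\ \ 0\ \cdots\ 0\,]$ and $u=\St^m(v_p)$. The entries of $a(\sigma)y$
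have the form $c(\sigma)v_p$, where $c$ runs through the entries of
$\adj(sI-A)b$ and, if $y=(x,u)$, also through $a(s),sa(s),\dots,s^{m-1}a(s)$.
The former are a basis of the polynomials of degree less than $n$, by the rank
statement of Lemma~\ref{lem:exact} for $(A,b)$. The latter have degrees
$n,\dots,n+m-1$. Hence $a(\sigma)y$ is an invertible linear image of
$\St^p(v_p)$, and $y$ is PE by (a) and Lemma~\ref{lem:filter}.

By (b), however, $\St^r(u)$ stays in a subspace of dimension at most $p$, so it
is not PPE of degree $p+1$. Thus the degrees in Theorems~\ref{thm:necdt}
and~\ref{thm:necct} cannot be raised.

\begin{remark}
The proof of Theorem~\ref{thm:necdt} in the February 2025 version of
\cite{borghesi} relies on its Lemma~2. For $w\in\ell_\infty(\R^d)$, that lemma
asserts that the largest PPE degree of $\QQ^k(w)$, $k\ge n$, does not exceed
that of $\QQ^n(w)$ whenever the latter is at most $d(n-1)$. As stated, this
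fails for $d=n=2$ and $w=(v_3,0)$: the largest degree is $2$ for $\QQ^2(w)$ and
$3$ for $\QQ^3(w)$. Our proof uses no such assertion, so the theorem itself
stands.
\end{remark}

\section{Conclusions}

For a stable reachable LTI system with a bounded input, smooth with bounded
derivatives in CT, PE of the state or of the state-input pair is equivalent to
PE of one explicit linear image of the input stack. Passing to limits of time
translates proves this in both time domains at once. The four theorems of
\cite{borghesi} follow, as does the description of the inputs that are SR for a
whole class. Like those theorems, the argument is qualitative and gives no
values for the constants in \eqref{eq:pe}.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

i) In DT, apply the Bolzano--Weierstrass theorem at each integer and take a
diagonal subsequence. Shifts commute with pointwise limits. In CT, for each $j$
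the translates of $\sigma^jw$ are uniformly bounded, and they are uniformly
Lipschitz because $\sigma^{j+1}w$ is bounded. The Arzel\`a--Ascoli theorem and
a diagonal argument give one subsequence along which they converge uniformly on
bounded sets for every $j$. Since the derivatives converge locally uniformly,
differentiation commutes with the limit. In both cases, $\sigma^j\bw$ inherits
the bound on $\sigma^jw$.

ii) Suppose $w$ is PE and $\bw$ is its limit along $(t_k)$. Put $t=t_k$ in
\eqref{eq:pe} and let $k\to\infty$. This gives
$\int_0^T(z^\top\bw(\tau))^2\dd\tau\ge\alpha|z|^2$, so $z^\top\bw\not\equiv0$
for every $z\ne0$.

Suppose $w$ is not PE. For each integer $k\ge1$, \eqref{eq:pe} with $T=2k$ and
$\alpha=1/k$ fails on some window. If $t_k\ge k$ is the midpoint of that
window, there is a unit vector $z_k$ with
\[
\int_{-k}^{k}\big(z_k^\top w(t_k+\tau)\big)^2\dd\tau<\frac1k .
\]
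Pass to a subsequence along which $z_k$ tends to a unit vector $z$ and, by i),
$w$ has a limit $\bw$. Then $\int_{-L}^L(z^\top\bw(\tau))^2\dd\tau=0$ for every
integer $L\ge1$. Hence $z^\top\bw\equiv0$, where in CT we use the continuity of
$\bw$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

The limits of $a(\sigma)w$ are exactly the functions $a(\sigma)\bw$, with $\bw$
a limit of $w$. To see this, take a sequence along which either signal has a
limit and refine it by Lemma~\ref{lem:limit}\,i). By
Lemma~\ref{lem:limit}\,ii), it is therefore enough to show, for
$f=z^\top\bw$, that
\[
a(\sigma)f\equiv0\iff f\equiv0 .
\]
One direction is trivial. For the other, let $a(\sigma)f\equiv0$. The function
$\xi=(f,\sigma f,\dots,\sigma^{\deg a-1}f)$ is bounded on the two-sided axis
and satisfies $\sigma\xi=F\xi$, where $F$ is the companion matrix of $a$. For
all $t$ and all $h\ge0$,
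\[
\xi(t)=F^h\xi(t-h)\ \text{ in DT},\qquad
\xi(t)=e^{Fh}\xi(t-h)\ \text{ in CT}.
\]
Since $F$ is stable, letting $h\to\infty$ gives $\xi(t)=0$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:exact}}\label{app:exact}

Suppose $z^\top M=0$. By \eqref{eq:M}, for all large $|s|$,
\[
0=z^\top G(s)=z^\top D+\sum_{k\ge0}z^\top CA^kB\,s^{-k-1}.
\]
Thus $z^\top D=0$ and $z^\top CA^kB=0$ for all $k$. Reachability gives
$z^\top C=0$. As $[\,C\ \ D\,]$ has full row rank, $z=0$. So $M$ has full row
rank.

Next, apply $\adj(\sigma I-A)$ to both sides of $(\sigma I-A)x=Bu$. Whatever
the initial state, this gives $a(\sigma)x=\adj(\sigma I-A)Bu$ on $\TT$.
By \eqref{eq:M},
\[
a(\sigma)y=\sum_{j=0}^{r-1}M_j\sigma^ju=M\St^r(u).
\]
The polynomial $a$ is stable, so Lemma~\ref{lem:filter} yields
\eqref{eq:exact}. \hfill$\square$

\subsection{Proof of Theorems~\ref{thm:necdt}--\ref{thm:sufct}}
\label{app:theorems}

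Use the class $\Lx$ for the statements i) and $\Lxu$ for the statements ii). By
Remark~\ref{rem:basic}\,ii), we may replace $\QQ^r(u)$ or $\DD^r(u)$ by
$\St^r(u)$. By Lemma~\ref{lem:exact}, $M$ has full row rank.

\emph{Necessity.} If $y$ is PE, then $M\St^r(u)$ is PE by \eqref{eq:exact}.
Thus $\St^r(u)\in\Omega_{rm,p}$, with $P=M$ in Definition~\ref{def:pe}.

\emph{Sufficiency.} If $\St^r(u)$ is PE, then $M\St^r(u)$ is PE by
Remark~\ref{rem:basic}\,i). Thus $y$ is PE by \eqref{eq:exact}.
\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:sets}}\label{app:sets}

If $\St^r(u)$ is PE, then $u\in\Psi(\LL)$ by the sufficiency just proved.
Otherwise, Lemma~\ref{lem:limit} gives a limit $\bar U$ of $\St^r(u)$ and a
vector $\eta=(\eta_0,\dots,\eta_{r-1})\ne0$, with $\eta_j\in\R^m$, such that
$\eta^\top\bar U\equiv0$. If $r=n$, also set $\eta_n\coloneqq0$.

The row polynomial $g(s)\coloneqq\sum_{j=0}^{r-1}\eta_j^\top s^j$ vanishes at
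only finitely many points. Choose distinct
$\lambda_1,\dots,\lambda_n\in(-1,0)$ at which it does not vanish. Let
$A=\diag(\lambda_1,\dots,\lambda_n)$, which is both Schur and Hurwitz, and let
the $k$th row of $B$ be $g(\lambda_k)/a'(\lambda_k)$. The eigenvalues of $A$
are distinct and no row of $B$ is zero, so $(A,B)$ is reachable by the Hautus
test. Partial fractions give
\[
\frac{g(s)}{a(s)}
=\eta_n^\top+\sum_{k=1}^n\frac{g(\lambda_k)}{a'(\lambda_k)(s-\lambda_k)}
=\eta_n^\top+\mathbf 1^\top(sI-A)^{-1}B=z^\top G(s),
\]
where $z=\mathbf 1$ for $\Lx$ and $z=(\mathbf 1,\eta_n)$ for $\Lxu$. By
\eqref{eq:M}, $z^\top M=\eta^\top$. The limit $M\bar U$ of $M\St^r(u)$
therefore satisfies $z^\top M\bar U\equiv0$, with $z\ne0$. By
Lemmas~\ref{lem:limit} and~\ref{lem:exact}, $y$ is not PE, whatever the initial
state. \hfill$\square$

\end{document}
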